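# Galerkin approximations of optimal control problems with a terminal constraint on the sphere: geometric control and the Gevrey-2 threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of steering a semilinear heat equation on $\mathbb S^n$ exactly to an equilibrium, at least cost, by an unconstrained $L^2$ control supported in an open set $\omega$. The deviation from the equilibrium is approximated by spherical harmonics. The nonlinearity is autonomous and globally Lipschitz, and it has a linearization $a(\xi)y$ at the equilibrium with a superlinear remainder. We prove that the Galerkin value functions converge, for every horizon and initial state, in two cases: when $\omega$ meets every great circle, and when $\omega$ is arbitrary and $a$ is of Gevrey order $s<2$. Conversely, suppose that $n=2$ and that the closure of $\omega$ misses a great circle. For every $s>2$ we construct a linear equation, with an arbitrarily small potential of Gevrey order $s$, whose Galerkin values at a constant initial state are unbounded for every horizon, although the true value is finite. The results are applied to energy balance climate models with constant diffusivity.

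**Keywords.** Galerkin approximations; value functions; uniform null controllability; geometric control condition; Gevrey classes; energy balance models.

## 1. Introduction

Optimal control problems for partial differential equations are usually solved through a finite-dimensional substitute, and truncation on a fixed eigenbasis is among the most common choices. When the final state is free, this procedure is well understood. Ferretti [14] proved the convergence of the value functions for linear evolution equations. Chekroun, Kröner and Liu [8] proved it for a broad class of nonlinear equations with controls in a compact set, and applied it to energy balance models (EBMs) on the sphere. One motivation in [8] is the question of whether localized interventions can bring the climate to a prescribed state in a prescribed time. The costs considered there reward closeness to that state but do not require it to be reached.

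When the state must be reached, convergence of trajectories is no longer enough. The truncated systems have to be controllable at a cost independent of their dimension. Controllability of each Galerkin system, as obtained by Lions and Zuazua [19] for fluids, does not give such a bound. For finite differences, the bound holds for the one-dimensional heat equation [21] and fails in two dimensions, by an example of Kavian; see [27].

The general theory therefore allows a terminal error. This error is algebraic in the mesh size for the abstract schemes of Labbé and Trélat [17]. It is exponentially small for the finite differences of Boyer, Hubert and Le Rousseau [5, 6]; see [4] for a survey and [3, 22] for recent results. Spectral truncation causes no difficulty for a linear equation that the basis diagonalizes, since a null control of the equation then controls every truncation. This argument is lost as soon as the equation has a nonconstant potential or a nonlinearity.

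In this article we study that situation for

$$\partial_ty=\Delta y+f(\xi,y)+\mathbf 1_\omega u\quad\text{on }\mathbb S^n,\qquad y(0)=x,\quad y(T)=0,$$

truncated to spherical harmonics of degree at most $N$. We assume that $f$ is globally Lipschitz in $y$ and equals $a(\xi)y$ up to a superlinear remainder; see **(A1)** and **(A2)** below. The optimal value $v(T,x)$ is finite for every nonempty open set $\omega$. For the Galerkin values $v_N(T,x)$ we prove the following.

1. If $\omega$ meets every great circle, then $v_N(T,x)\to v(T,x)$ for all $T$ and $x$. The potential $a$ need only be bounded.
2. The same holds for every nonempty open $\omega$ if $a$ is of Gevrey order $s<2$.
3. If $n=2$, $\overline\omega$ misses a great circle and $s>2$, there is an arbitrarily small $a$ of Gevrey order $s$ such that, for $f=ay$ and $x\equiv1$, one has $\sup_Nv_N(T,x)=\infty$ for every $T$.

These are Theorems 2.3 and 3.1, our main results. They show that the geometric control condition of the wave equation [2, 24], which the heat equation does not need, governs its spectral truncations. If $\omega\subset\mathbb S^2$ is a finite union of latitude bands, convergence holds for all admissible $f$ exactly when $\overline\omega$ contains the equator (Corollary 3.1). To our knowledge, neither the failure of uniform null controllability for this method nor the Gevrey threshold has been observed before.

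The threshold can be understood as follows. The truncation error on a mode of frequency $\nu\ll N$ is about $e^{-N^{1/s}}$, while the size of that mode on $\omega$ may be as small as $e^{-C\nu}$. The truncated system therefore inherits observability up to $\nu\approx N^{1/s}$. Beyond this range, only a size $e^{-CN}$ on $\omega$ is guaranteed, and the dissipation $e^{-T\nu^2}$ compensates for it when $\nu\gg N^{1/2}$. The two ranges overlap if $s<2$.

The main step is to show that the gap left for $s>2$ is real. We hide a mode of degree $\ell\ll N^{1/2}$ from $\omega$ by adding to it a very small Gibbs oscillation of degree $N$. A small potential acting on this oscillation cancels the tail through which the mode would be seen. The invisible mode is thus close to a well-resolved spherical harmonic, whereas Kavian's oscillates at the scale of the grid.

The article is organized as follows. Sect. 2.1 gives the setting and the known results that we use. Sects. 2.2 and 2.3 bound the cost of controlling the linearized Galerkin systems, and Sect. 2.4 deduces the convergence of value functions and optimal controls. The counterexample is built in Sect. 3. Sect. 4 treats EBMs, and Sect. 5 lists the cases left open. A standard controllability lemma is proved in Appendix A.

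## 2. Galerkin approximations with a terminal constraint: Convergence results

### 2.1. Preliminaries

Let $n\ge2$, let $\Delta$ be the Laplacian of the round sphere $\mathbb S^n$, and let $\omega\subset\mathbb S^n$ be open and nonempty. We write $\|\cdot\|$ for the norm of $\mathcal H=L^2(\mathbb S^n)$ and $\|\cdot\|_\omega$ for that of $L^2(\omega)$. Controls belong to $\mathcal U=L^2((0,T)\times\omega)$.

Let $\mathcal H_N$, $N\ge1$, be the span of the spherical harmonics of degree at most $N$. Equivalently, it consists of the restrictions of polynomials of degree at most $N$. Let $\Pi_N$ be the orthogonal projector onto $\mathcal H_N$. The letters $c,C$ denote positive constants independent of $N$.

With $F(y)(\xi)=f(\xi,y(\xi))$, we consider

$$y'=\Delta y+F(y)+\mathbf 1_\omega u,\qquad y(0)=x\in\mathcal H,\tag{2.1}$$

and its Galerkin approximation

$$y_N'=\Delta y_N+\Pi_NF(y_N)+\Pi_N(\mathbf 1_\omega u),\qquad y_N(0)=\Pi_Nx.\tag{2.2}$$

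We make the following standing assumptions.

**(A1)** *The function $f:\mathbb S^n\times\mathbb R\to\mathbb R$ is measurable, $f(\xi,0)=0$, and $f(\xi,\cdot)$ is Lipschitz with a constant $R$ independent of $\xi$.*

**(A2)** *There are $a\in L^\infty(\mathbb S^n)$ with $|a|\le R$, and $\alpha\in(0,1]$, such that $\|F(y)-ay\|\le C\|y\|_{H^1}^{1+\alpha}$ for all $y\in H^1(\mathbb S^n)$.*

By the Sobolev embedding, **(A2)** follows from **(A1)** if $\partial_yf$ is uniformly Lipschitz in $y$. It also allows some nonlinearities with corners; see Sect. 4.

Both problems have unique global solutions, denoted $y(t;x,u)$ and $y_N(t;x,u)$. Each satisfies the energy estimate

$$\sup_{[0,T]}\|y\|+\|y\|_{L^2(0,T;H^1)}\le e^{C(1+T)}\big(\|x\|+\|u\|_{\mathcal U}\big).\tag{2.3}$$

Given a continuous $\mathcal G:\mathcal H\to[0,\infty)$, set

$$J(x,u)=\int_0^T\mathcal G(y(t;x,u))\,dt+\frac12\|u\|_{\mathcal U}^2,$$

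and define $J_N$ in the same way with $y_N$. The value functions are

$$v(T,x)=\inf\{J(x,u):y(T;x,u)=0\},\qquad v_N(T,x)=\inf\{J_N(x,u):y_N(T;x,u)=0\}.$$

We also use the penalized values

$$v_N^\varepsilon(T,x)=\inf_{u\in\mathcal U}\Big(J_N(x,u)+\frac1{2\varepsilon}\|y_N(T;x,u)\|^2\Big)\quad(\varepsilon>0),\qquad v_N^0=v_N.$$

Let $K_N(T)$ be the least constant such that, when $F(y)=ay$, every $x\in\mathcal H_N$ can be steered to zero in (2.2) with $\|u\|_{\mathcal U}\le K_N(T)\|x\|$. By duality, it is the best constant in $\|\varphi(T)\|\le K_N(T)\|\varphi\|_{\mathcal U}$ for the solutions of

$$\varphi'=\Delta\varphi+\Pi_N(a\varphi),\qquad\varphi(0)\in\mathcal H_N.\tag{2.4}$$

We use two classical inequalities. The first is the Lebeau–Robbiano spectral inequality [16, 18]:

$$\|\varphi\|\le e^{C_1N}\|\varphi\|_\omega,\qquad\varphi\in\mathcal H_N.\tag{2.5}$$

The second is the Fursikov–Imanuvilov observability inequality [12, 15]. If $|b(t,\xi)|\le R$ and $\psi'=\Delta\psi+b\psi$, then

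$$\|\psi(\tau)\|\le e^{C/\tau}\|\psi\|_{L^2((0,\tau)\times\omega)},\qquad0<\tau\le1,\tag{2.6}$$

where $C$ depends only on $\omega$ and $R$. The spherical case follows from the Euclidean Carleman estimate by a cutoff inside $\omega$ and a stereographic projection from a point of $\omega$.

For $s\ge1$ and $\sigma\ge0$, put $\Lambda=\sqrt{-\Delta}$ and $\|\varphi\|_{s,\sigma}=\|e^{\sigma\Lambda^{1/s}}\varphi\|$. The class $G^s$ consists of the functions for which this norm is finite for some $\sigma>0$. It is the usual Gevrey class of order $s$, and $G^1$ is the class of analytic functions [9].

Convergence will be proved under either of the next two assumptions.

**(A3)** *There is $C$ such that $\|Y\|\le C\|Y\|_\omega$ for every eigenfunction $Y$ of $\Delta$.*

**(A4)** *The potential $a$ belongs to $G^s$ for some $s\in[1,2)$.*

**Remark 2.1.** Assumption **(A3)** holds whenever $\omega$ meets every great circle. It suffices to apply the observability inequality for the wave equation [2, 24] to its time-harmonic solutions.

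### 2.2. Uniform null controllability: Geometric result

We start from a resolvent estimate that survives truncation. On $\mathcal H_N$, define

$$A_N=-\Delta-\Pi_Na+R+1,\qquad S_N=A_N^{1/2}.$$

These operators are self-adjoint and bounded below by $1$.

**Lemma 2.1.** *Under **(A3)**, for all $N$, $\nu\ge0$ and $\varphi\in\mathcal H_N$,*

$$\|\varphi\|\le C\|(S_N-\nu)\varphi\|+C\|\varphi\|_\omega.\tag{2.7}$$

*Proof.* We first prove

$$\|\varphi\|\le\frac C{1+\nu}\|(A_N-\nu^2)\varphi\|+C\|\varphi\|_\omega.\tag{2.8}$$

The eigenvalues of $-\Delta$ are $j(j+n-1)$. Let $Y$ be the component of $\varphi$ associated with an eigenvalue closest to $\nu^2$. All the other eigenvalues are at distance at least $c(1+\nu)$ from $\nu^2$, so

$$\|\varphi-Y\|\le C(1+\nu)^{-1}\|(\Delta+\nu^2)\varphi\|.$$

Together with **(A3)**, this gives (2.8) with $-\Delta$ in place of $A_N$. Since $\|A_N+\Delta\|\le2R+1$ on $\mathcal H_N$, estimate (2.8) follows for $\nu\ge\nu_0$, with $\nu_0$ independent of $N$.

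Suppose that (2.8) fails on $[0,\nu_0]$. Then there are a convergent sequence $\nu_j$ and unit vectors $\varphi_j\in\mathcal H_{N_j}$ such that $(A_{N_j}-\nu_j^2)\varphi_j\to0$ and $\|\varphi_j\|_\omega\to0$. By (2.5), $N_j\to\infty$. Since $\Delta\varphi_j$ is bounded, a subsequence of $\varphi_j$ converges in $\mathcal H$. Its limit is an eigenfunction of $\Delta+a$ of norm one that vanishes on $\omega$. This contradicts (2.6).

Finally, let $\tilde\varphi$ be the spectral projection of $\varphi$ onto $\{|S_N-\nu|\le1\}$. Then

$$\|\varphi-\tilde\varphi\|\le\|(S_N-\nu)\varphi\|,\qquad\|(A_N-\nu^2)\tilde\varphi\|\le(2\nu+1)\|(S_N-\nu)\varphi\|.$$

Applying (2.8) to $\tilde\varphi$ gives (2.7). ∎

It is known that such resolvent estimates imply parabolic null controllability [10]. To show that the constants are uniform in $N$, we give the argument, using the transmutation method of Ervedoza and Zuazua [11].

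**Theorem 2.1.** *If $a\in L^\infty(\mathbb S^n)$ and **(A3)** holds, there is $C$ such that $K_N(T)\le e^{C(T+1/T)}$ for all $N\ge1$ and $T>0$.*

*Proof.* We use the following result of [23, Thm. 5.1]; see also [7]. Let $\mathcal S$ be self-adjoint and $\mathcal C$ bounded. Suppose that

$$\|X\|^2\le M\|(\mathcal S-\nu)X\|^2+M\|\mathcal CX\|^2\qquad(X\in D(\mathcal S),\ \nu\in\mathbb R).$$

Then $\|X\|^2\le C\int_0^\rho\|\mathcal Ce^{ir\mathcal S}X\|^2dr$, where $\rho$ and $C$ depend only on $M$.

Take $\mathcal S=\operatorname{diag}(S_N,-S_N)$ on the complexification of $\mathcal H_N\times\mathcal H_N$, and $\mathcal C(\varphi_+,\varphi_-)=(\varphi_++\varphi_-)|_\omega$. For $\nu\ge0$, the hypothesis follows from (2.7) applied to $\varphi_+$ and from $\|\varphi_-\|\le\|(S_N+\nu)\varphi_-\|$. The case $\nu<0$ is symmetric. With $X=(\phi,\phi)$, we obtain $\rho$ independent of $N$ such that

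$$\|\phi\|\le C\sup_{0\le r\le\rho}\|\cos(rS_N)\phi\|_\omega,\qquad\phi\in\mathcal H_N.\tag{2.9}$$

For $0<t<T$, define

$$h(t)=\exp\Big(-\frac{4\rho^2}t-\frac{4\rho^2}{T-t}\Big),\qquad k(t,r)=\sum_{j\ge0}(-1)^jh^{(j)}(t)\frac{r^{2j}}{(2j)!}.$$

Let $t_*=\min(t,T-t)$. Cauchy's estimate on the disk of radius $t_*/2$ about $t$ gives $|h^{(j)}(t)|\le j!\,(2/t_*)^je^{-2\rho^2/t_*}$. Since $(j!)^2\le(2j)!$, the absolute values of the terms of $k$ sum to at most $1$ when $|r|\le\rho$. Integrating by parts term by term, we get

$$\int_0^Tk(t,r)e^{-t\lambda}dt=\cos(r\sqrt\lambda)\,H(\lambda),\qquad H(\lambda):=\int_0^Th(t)e^{-t\lambda}dt\ge\frac T3e^{-24\rho^2/T}e^{-T\lambda}$$

for $\lambda\ge0$. Applying (2.9) to $\phi=H(A_N)\varphi_0$ yields

$$\frac T3e^{-24\rho^2/T}\|e^{-TA_N}\varphi_0\|\le C\int_0^T\|e^{-tA_N}\varphi_0\|_\omega\,dt.$$

The solution of (2.4) with $\varphi(0)=\varphi_0$ is $e^{(R+1)t}e^{-tA_N}\varphi_0$, so the result follows. ∎

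### 2.3. Uniform null controllability: Gevrey result

In this subsection $\omega$ is arbitrary and $a\in G^s$ for some $s\ge1$. Fix $\sigma>0$ such that $\|a\|_{s,2\sigma}<\infty$, and set

$$L=\tfrac12\sigma N^{1/s}.$$

**Lemma 2.2.** *There is $C_0\ge1$ such that every solution of (2.4) satisfies*

$$\|\varphi(t+\tau)\|\le e^{C_0/\tau}\Big(\|\varphi\|_{L^2((t,t+\tau)\times\omega)}+e^{-2L}\|\varphi(t)\|\Big),\qquad t\ge0,\quad0<\tau\le1.\tag{2.10}$$

*Proof.* We first show that

$$\|a\phi\|_{s,\sigma'}\le C\|\phi\|_{s,\sigma'},\qquad0\le\sigma'\le\sigma.\tag{2.11}$$

Write $a=\sum a_j$, where $a_j$ is a harmonic of degree $j$, and put $\eta_j=(j(j+n-1))^{1/(2s)}$. The sequence $\eta_j$ is increasing and concave with $\eta_0=0$, hence subadditive. Multiplication by $a_j$ changes the degree of a harmonic by at most $j$. Splitting this operator into its $2j+1$ block diagonals gives

$$\|a_j\phi\|_{s,\sigma'}\le(2j+1)e^{\sigma\eta_j}\|a_j\|_\infty\|\phi\|_{s,\sigma'}.$$

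Since $\|a_j\|_\infty\le C(1+j)^ne^{-2\sigma\eta_j}$, summation over $j$ proves (2.11).

It suffices to prove (2.10) for $t=0$. Let $\sigma(t)=\sigma\min(1,2t/\tau)$. For all $\nu\ge0$ we have $(2\sigma/\tau)\nu^{1/s}-\nu^2\le C\tau^{-2}$. Hence (2.4) and (2.11) give

$$\frac d{dt}\|\varphi\|_{s,\sigma(t)}^2\le C\tau^{-2}\|\varphi\|_{s,\sigma(t)}^2.$$

Thus $\|\varphi(t)\|_{s,\sigma}\le e^{C/\tau}\|\varphi(0)\|$ on $[\tau/2,\tau]$. Using (2.11) again, we obtain on this interval

$$\|(\mathrm{Id}-\Pi_N)(a\varphi(t))\|\le e^{C/\tau}e^{-2L}\|\varphi(0)\|.$$

Let $\psi$ solve $\psi'=\Delta\psi+a\psi$ with $\psi(\tau/2)=\varphi(\tau/2)$. By Duhamel's formula, $\|\psi-\varphi\|\le e^{C/\tau}e^{-2L}\|\varphi(0)\|$ on $[\tau/2,\tau]$. Applying (2.6) to $\psi$ on this interval gives (2.10). ∎

A single use of (2.10) leaves a remainder $e^{-2L}$, which is too large to be absorbed by (2.5). Using it on many short intervals squares the exponent.

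**Theorem 2.2.** *Let $\omega$ be any nonempty open set and let $a\in G^s$, $s\ge1$. There are $c,C>0$ such that, for all $N\ge1$ and $T>0$, the solutions of (2.4) satisfy*

$$\|\varphi(T)\|\le e^{C(T+1/T)}\Big(\|\varphi\|_{\mathcal U}+e^{-cTN^{2/s}}\|\varphi(0)\|\Big).\tag{2.12}$$

*Moreover,*

$$K_N(T)\le e^{C(T+1/T)}\Big(1+e^{C_1N-cTN^{2/s}}\Big).\tag{2.13}$$

*In particular, if $s<2$, then $\sup_NK_N(T)\le\exp(CT^{-s/(2-s)})$ for $0<T\le1$. If $s=2$, then $\sup_NK_N(T)<\infty$ for $T\ge C_1/c$.*

*Proof.* Put $\tau_*=C_0/L$. If $\tau_*>\min(1,T/4)$, then $TL^2\le C_0^2(T+16/T)$. In this case (2.12) follows from $\|\varphi(T)\|\le e^{RT}\|\varphi(0)\|$.

Assume now that $\tau_*\le\min(1,T/4)$, so that $L\ge1$. On each subinterval of $[0,T]$ of length $\tau_*$, inequality (2.10) gives

$$\|\varphi(t+\tau_*)\|\le e^L\|\varphi\|_{\mathcal U}+e^{-L}\|\varphi(t)\|.$$

Let $\tau_1=\min(1,T/2)$ and $m=\lfloor(T-\tau_1)/\tau_*\rfloor$. Then $m\ge T/(4\tau_*)$. Iterating $m$ times from the time $T-\tau_1-m\tau_*\in[0,1)$, we find

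$$\|\varphi(T-\tau_1)\|\le2e^L\|\varphi\|_{\mathcal U}+e^Re^{-TL^2/(4C_0)}\|\varphi(0)\|.$$

Apply (2.10) once more, on $[T-\tau_1,T]$. Its factor $e^{-2L}$ absorbs the factor $e^L$ above, and (2.12) follows.

For $t\le T/2$, inequality (2.5) gives $\|\varphi(T/2)\|\le e^{RT+C_1N}\|\varphi(t)\|_\omega$. Therefore

$$\|\varphi(T/2)\|\le(2/T)^{1/2}e^{RT+C_1N}\|\varphi\|_{\mathcal U}.$$

Inserting this into (2.12) on $[T/2,T]$ proves (2.13), after changing $c$ and $C$. If $s<2$, then $C_1N-cTN^{2/s}\le CT^{-s/(2-s)}$ for all $N$. The assertion for $s=2$ is immediate. ∎

### 2.4. Value functions and optimal controls: Convergence results

Under **(A3)** or **(A4)**, Theorems 2.1 and 2.2 provide $\kappa\ge1$ such that

$$\sup_NK_N(\tau)\le\exp(C\tau^{-\kappa}),\qquad0<\tau\le1.\tag{2.14}$$

We transfer this bound to the nonlinear system by a time iteration of the kind used in [1, 20].

**Lemma 2.3.** *Assume **(A1)**, **(A2)** and (2.14). For every $\tau\in(0,1]$ and $\eta>0$ there is $r>0$ with the following property. For every $N$, each $x\in\mathcal H_N$ with $\|x\|\le r$ can be steered to zero in (2.2), in time $\tau$, by a control of norm at most $\eta$.*

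*Proof.* Divide $[0,\tau)$ into consecutive intervals of lengths $\tau_j=\tau/(j(j+1))$, $j\ge1$. Let $x_j$ be the state at the beginning of the $j$th interval, with $x_1=x$. On that interval, use the control $u_j$ of least norm that steers the linearized system from $x_j$ to zero.

The difference between the nonlinear and linear states solves the linearized equation with source $\Pi_N(F(y_N)-ay_N)$ and zero initial datum. By **(A2)**, (2.3) and (2.14), there are numbers $M_j=\exp(C\tau_j^{-\kappa})$ such that

$$\|u_j\|\le M_j\|x_j\|,\qquad\|x_{j+1}\|\le(M_j\|x_j\|)^{1+\alpha}.$$

Since $\log M_j$ grows polynomially, the series $\log M:=\sum_{j\ge1}(1+\alpha)^{1-j}\log M_j$ converges. Iteration gives

$$M_j\|x_j\|\le(M\|x\|)^{(1+\alpha)^{j-1}}.$$

If $\|x\|$ is small enough, independently of $N$, then $\sum\|u_j\|\le\eta$ and $x_j\to0$. The concatenated control is in $L^2$. Its state is continuous on $[0,\tau]$, and so vanishes at time $\tau$. ∎

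**Lemma 2.4.** *Assume **(A1)**. If $u_N\rightharpoonup u$ in $\mathcal U$, then $y_N(\cdot;x,u_N)\to y(\cdot;x,u)$ in $C([0,T];\mathcal H)$.*

*Proof.* We have

$$y_N(t)-\Pi_Ny(t)=\Pi_N\int_0^te^{(t-t')\Delta}\big[F(y_N)-F(y)+\mathbf 1_\omega(u_N-u)\big]\,dt'.$$

The integral operator is compact from $L^2(0,T;\mathcal H)$ to $C([0,T];\mathcal H)$, so the contribution of $u_N-u$ tends to zero uniformly. Also, $\Pi_Ny\to y$ uniformly, because $y([0,T])$ is compact. Gronwall's inequality concludes the proof. ∎

The same argument applies with a fixed projector or with the identity. Consequently, each of our minimization problems has a minimizer whenever its value is finite. The value $v(T,x)$ is always finite, by Lemma A.1.

**Theorem 2.3.** *Assume **(A1)**, **(A2)**, and either **(A3)** or **(A4)**. Then, for every $T>0$ and $x\in\mathcal H$,*

$$\lim_{N\to\infty}v_N(T,x)=v(T,x).$$

*More generally, $v_N^{\varepsilon_N}(T,x)\to v(T,x)$ for every sequence $\varepsilon_N\ge0$ tending to zero. Every sequence of corresponding optimal controls is relatively compact in $\mathcal U$, and its limit points are optimal for $v(T,x)$.*

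*Proof.* *Step 1: Reaching the target early.* Let $u$ be optimal for $v(T,x)$, with state $y$. We use a time shift, as in the study of minimal norm controls; compare [26].

For $0<\tau<\min(1,T/2)$, set $\hat u(t)=u(t+\tau)$ on $(0,T-\tau)$ and $\hat u=0$ afterwards. The state $y(\cdot;y(\tau),\hat u)$ vanishes on $[T-\tau,T]$. By Lemma A.1, there is $w_\tau$, supported in $[0,T/2]$, such that $y(\cdot;x,\hat u+w_\tau)$ joins this state at time $T/2$, and

$$\|w_\tau\|_{\mathcal U}\le C_T\|x-y(\tau)\|.$$

Thus $u_\tau=\hat u+w_\tau$ and its state both vanish on $[T-\tau,T]$. As $\tau\to0$, we have $u_\tau\to u$ in $\mathcal U$, and hence $J(x,u_\tau)\to v(T,x)$.

*Step 2: Upper bound.* Fix $\tau$. By Lemma 2.4, $y_N(T-\tau;x,u_\tau)\to0$. For large $N$, Lemma 2.3 steers this state exactly to zero on $[T-\tau,T]$, with controls whose norms tend to zero. The resulting controls on $[0,T]$ are admissible for $v_N$ and converge strongly to $u_\tau$. Hence $\limsup v_N\le J(x,u_\tau)$. Letting $\tau\to0$ gives

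$$\limsup_Nv_N^{\varepsilon_N}\le\limsup_Nv_N\le v.$$

*Step 3: Lower bound and convergence of controls.* Let $u_N$ be optimal for $v_N^{\varepsilon_N}$, with state $y_N$. By Step 2, $u_N$ is bounded and $\|y_N(T)\|^2\le C\varepsilon_N$ for large $N$. Every subsequence has a further subsequence converging weakly to some $u_*$. By Lemma 2.4, $y(T;x,u_*)=0$, and the integrals of $\mathcal G$ converge. Along this subsequence,

$$v\le J(x,u_*)\le\liminf J_N(x,u_N)\le\limsup v_N^{\varepsilon_N}\le v.$$

So the values converge, $u_*$ is optimal, and $\|u_N\|_{\mathcal U}\to\|u_*\|_{\mathcal U}$. The convergence to $u_*$ is therefore strong. ∎

## 3. Galerkin approximations with a terminal constraint: Divergence results

Throughout this section $n=2$. We use the height $z=\xi_3$ and the longitude $\theta$, so that the area element is $dz\,d\theta$. A set of heights is identified with the corresponding union of latitude circles. Fix

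$$s>2,\qquad\frac2s<2\gamma<\beta<1.$$

In Sects. 3.1 and 3.2 we also fix $\delta\in(0,1/2]$ and put $d=\delta/12$. Constants may depend on these parameters. The degree $N$ is large, and powers of $N$ are absorbed into $e^{-cN}$ by decreasing $c$.

### 3.1. Preliminaries on spherical polynomials

For $\psi\in\mathcal H_N$ we have the classical inequalities

$$\|\psi\|_\infty\le(N+1)\|\psi\|,\qquad\|\nabla\psi\|_\infty\le N\|\psi\|_\infty,\qquad\|\Delta\psi\|\le N(N+1)\|\psi\|.\tag{3.1}$$

We need polynomial cutoffs. Let $I\subset[-1,1]$ be a finite union of closed intervals, and let $I^+$ be its closed $d$-neighborhood. Let $\chi_I(z)$ be the Bernstein polynomial on $[-1,1]$, of degree $\lfloor N/2\rfloor$, of the indicator of the $d/2$-neighborhood of $I$. Then

$$0\le\chi_I\le1,\qquad|\chi_I'|\le CN,\qquad|\chi_I''|\le CN^2.$$

By Hoeffding's inequality, $1-\chi_I$ on $I$ and $\chi_I$ outside $I^+$ are $O(e^{-cN})$, together with their first two derivatives.

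The next lemma describes the Gibbs oscillation. Up to normalization, it is the projection onto $\mathcal H_N$ of an oscillating measure carried by one latitude circle. Polynomials of degree $N$ detect it only through their values on that circle. Nevertheless, it is at least polynomially large on most of a wide band.

**Lemma 3.1.** *For large $N$, there are a real $\Gamma\in\mathcal H_N$ and $z_0\in[2d,3d]$ such that:*

(i) *$|\Gamma|\le C$ everywhere, and $|\Gamma|\le e^{-cN}$ for $|z|\ge12d$;*

(ii) *the set $\{|z|\le9d,\ |\Gamma|<\frac12N^{-7}\}$ has area at most $CN^{-3}$;*

(iii) *$|\langle\Gamma,\psi\rangle|\le C\max_{z=z_0}|\psi|$ for every $\psi\in\mathcal H_N$.*

*Proof.* Let $m=\lfloor N\sqrt{1-100d^2}\rfloor$, and let

$$w(z)=(1-z^2)^{m/2}p(z)$$

be a multiple of the associated Legendre function of degree $N+1$ and order $m$. The polynomial $p$ has degree $N+1-m$ and is even or odd. It is orthogonal to all polynomials of lower degree for the weight $(1-z^2)^m$ on $[-1,1]$.

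With $z=\tanh r$, Legendre's equation becomes

$$w_{rr}+qw=0,\qquad q=(N+1)(N+2)(1-z^2)-m^2=N^2(100d^2-z^2)+O(N).$$

Thus $q\ge cN^2$ for $|z|\le9d$, and $q\le-cN^2$ for $|z|\ge11d$.

We follow Sonine's classical argument [25]. Put $E=w_r^2+qw^2$ and normalize $w$ by $E(0)=1$. For $r\ge0$, as long as $q>0$,

$$E_r=q_rw^2\le0,\qquad(E/q)_r=-q_rw_r^2/q^2\ge0.$$

Hence $q/q(0)\le E\le1$ wherever $q>0$. In particular, $w$ and $w_r$ are uniformly bounded there, and

$$w_z^2+N^2w^2\ge c\qquad\text{for }|z|\le9d.\tag{3.2}$$

Where $q\le0$, the maximum principle and the limit $w\to0$ as $|r|\to\infty$ give $|w|\le C$. Comparison with a decaying exponential on $|z|\ge11d$ then gives $|w|\le e^{-cN}$ for $|z|\ge12d$.

By Sturm's comparison theorem, $w$ has a zero $z_0\in[2d,3d]$. Define

$$g(z)=\frac{w(z)}{z-z_0},\qquad\Gamma=g(z)\cos m\theta=\frac{p(z)}{z-z_0}\operatorname{Re}(\xi_1+i\xi_2)^m.$$

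Then $\Gamma\in\mathcal H_N$. The preceding bounds give $|g|\le C$, $|g(z_0)|\ge c$, and (i).

Since $w^2$ is a polynomial of degree $2N+2$, the set $\{|z|\le9d,\ |w|<N^{-4}\}$ consists of at most $CN$ intervals. On each of them $|w_z|\ge c$ by (3.2), so each has length at most $CN^{-4}$. The set $\{|\cos m\theta|<N^{-3}\}$ has area at most $CN^{-3}$. As $|g|\ge|w|/2$, this proves (ii).

For (iii), we use the argument behind Gaussian quadrature. If $\psi\in\mathcal H_N$, then $\psi_m(z)=\int_0^{2\pi}\psi\cos m\theta\,d\theta$ is $(1-z^2)^{m/2}$ times a polynomial of degree at most $N-m$. The same is true of $g$. Therefore

$$\psi_m-\frac{\psi_m(z_0)}{g(z_0)}\,g=(z-z_0)(1-z^2)^{m/2}\tilde p(z),\qquad\deg\tilde p<N-m.$$

The integral of this function against $g$ is $\int(1-z^2)^mp\tilde p\,dz=0$. Consequently,

$$\langle\Gamma,\psi\rangle=\int_{-1}^1g\psi_m\,dz=\frac{\psi_m(z_0)}{g(z_0)}\int_{-1}^1g^2\,dz,$$

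which proves (iii). ∎

### 3.2. An almost invisible mode of low frequency

Put $\ell=\lfloor N^\gamma\rfloor$ and $\mu=\ell(\ell+1)$.

**Lemma 3.2.** *For every large $N$, there are real functions $\varphi\in\mathcal H_N$ and $b\in G^s$ such that:*

(i) *$b$ is supported in $\{\delta/24\le|z|\le\delta\}$, and $\|b\|_{s,1}\to0$ as $N\to\infty$;*

(ii) *$\|\varphi\|_\infty\le2$ and $\langle1,\varphi\rangle\ge e^{-\ell}$;*

(iii) *$\sup_{|z|\ge\delta}|\varphi|+\|\Pi_N(\Delta+\mu+b)\varphi\|\le e^{-N^\beta}$.*

*Proof.* *Step 1: The mode.* Let $Y=(1-z^2)^{\ell/2}\cos\ell\theta$, so that $(\Delta+\mu)Y=0$. Its amplitude at height $jd$ is $\varrho_j=(1-j^2d^2)^{\ell/2}$. For $0\le j\le7$, these numbers satisfy

$$\varrho_{j+1}\le e^{-c\ell}\varrho_j,\qquad\varrho_7\ge e^{-\ell/2}.\tag{3.3}$$

Note that $e^{-c\ell}$ is smaller than any fixed power of $1/N$. With $\chi=\chi_{[-7d,7d]}$, define

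$$\varphi=\chi Y+\varrho_5\Gamma+\varrho_7\,\chi(1-\chi)\in\mathcal H_N.$$

Then $\|\varphi\|_\infty\le2$, and $|\varphi|\le e^{-cN}$ for $|z|\ge\delta$.

The first two terms of $\varphi$ have mean zero. Since $\chi$ takes the value $1/2$ and $|\chi'|\le CN$, the third has integral at least $c\varrho_7/N\ge e^{-\ell}$. This proves (ii).

*Step 2: The residual.* Set

$$I_1=[2d,3d],\qquad I_2=\{7d\le|z|\le8d\},\qquad\chi_i=\chi_{I_i},$$

and let $\psi\in\mathcal H_N$.

The function $(\Delta+\mu)\big(\chi Y+\varrho_7\chi(1-\chi)\big)$ is $O(e^{-cN})$ outside $I_2$. On $I_2$ it is $O(N^2\varrho_7)$, because $|Y|\le\varrho_7$ and $|\nabla Y|\le C\ell\varrho_7$ there.

For the remaining term, apply Lemma 3.1(iii) to $(\Delta+\mu)\psi\in\mathcal H_N$. On the circle $z=z_0$, the cutoff $\chi_1$ equals $1$ up to $O(e^{-cN})$ in $C^2$. By (3.1), used in $\mathcal H_N$ and in $\mathcal H_{2N}$,

$$|\langle(\Delta+\mu)\Gamma,\psi\rangle|\le C\|(\Delta+\mu)(\chi_1\psi)\|_\infty+e^{-cN}\|\psi\|\le CN^3\|\chi_1\psi\|+e^{-cN}\|\psi\|.$$

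Altogether,

$$|\langle(\Delta+\mu)\varphi,\psi\rangle|\le CN^3\varrho_5\|\chi_1\psi\|+CN^2\varrho_7\|\chi_2\psi\|+e^{-cN}\|\psi\|.\tag{3.4}$$

*Step 3: The mode dominates its residual.* Let $Z$ be the union of $\{|\cos\ell\theta|<N^{-3}\}$ and the set in Lemma 3.1(ii). Its area is at most $CN^{-3}$. Since $\chi_i\psi\in\mathcal H_{2N}$, inequality (3.1) gives

$$\|\chi_i\psi\|_{L^2(Z)}\le CN^{-1/2}\|\chi_i\psi\|\le\tfrac12\|\chi_i\psi\|.$$

It follows that

$$\|\chi_i\psi\|\le2\|\psi\|_{L^2(I_i^+\setminus Z)}+e^{-cN}\|\psi\|,\qquad i=1,2.\tag{3.5}$$

On $I_1^+\setminus Z$ we have $d\le z\le4d$, and the harmonic $Y$ dominates:

$$|\varphi|\ge\tfrac12N^{-3}\varrho_4-C\varrho_5\ge\tfrac14N^{-3}\varrho_4.$$

On $I_2^+\setminus Z$ we have $6d\le|z|\le9d$, and the oscillation $\Gamma$ dominates:

$$|\varphi|\ge\tfrac12N^{-7}\varrho_5-2\varrho_6\ge\tfrac14N^{-7}\varrho_5.$$

Let $D=\{d\le|z|\le9d\}$. Combining these two bounds with (3.3)–(3.5), we obtain

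$$\begin{aligned}|\langle(\Delta+\mu)\varphi,\psi\rangle|&\le C\Big(N^6\frac{\varrho_5}{\varrho_4}+N^9\frac{\varrho_7}{\varrho_5}\Big)\|\varphi\psi\|_{L^2(D)}+e^{-cN}\|\psi\|\\&\le e^{-c\ell}\|\varphi\psi\|_{L^2(D)}+e^{-cN}\|\psi\|.\end{aligned}\tag{3.6}$$

*Step 4: The potential.* Equip $L^2(D)\times\mathcal H_N$ with the sum of the two norms. By (3.6), the linear functional

$$\big(e^{-c\ell}\varphi\psi|_D,\ e^{-cN}\psi\big)\longmapsto\langle(\Delta+\mu)\varphi,\psi\rangle,\qquad\psi\in\mathcal H_N,$$

has norm at most one. The Hahn–Banach and Riesz theorems then give a real $b_0\in L^2(\mathbb S^2)$, supported in $D$, such that

$$\|b_0\|\le e^{-c\ell},\qquad\|\Pi_N(\Delta+\mu+b_0)\varphi\|\le e^{-cN}.\tag{3.7}$$

*Step 5: Smoothing.* Since $\varphi\psi\in\mathcal H_{2N}$ for $\psi\in\mathcal H_N$, the function $\Pi_N(b_0\varphi)$ depends only on $\Pi_{2N}b_0$. We can therefore remove the higher frequencies of $b_0$, provided that we keep control of its support.

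Choose a real even $h\in C_c^\infty(-d/2,d/2)$, with $h(0)=1$, of Gevrey order strictly between $1$ and $1/\beta$. Its Fourier transform satisfies $|\hat h(\nu)|\le Ce^{-3|\nu|^\beta}$. The even function

$$M=\frac1{2\pi}\mathbf 1_{[-4N,4N]}*\hat h$$

is bounded independently of $N$, and

$$|M(\nu)-1|\le Ce^{-2N^\beta}\quad(|\nu|\le3N),\qquad|M(\nu)|\le Ce^{-|\nu/2|^\beta}\quad(|\nu|\ge8N).$$

Set $b=M(\Lambda)b_0$. The Fourier transform of $M$ is supported in $[-d/2,d/2]$. Hence $b$ is a superposition of the waves $\cos(t\Lambda)b_0$ with $|t|\le d/2$. By finite speed of propagation, $b$ is supported in $\{d/2\le|z|\le10d\}$.

Since $\beta>1/s$ and $\gamma>1/s$, we have

$$\|b\|_{s,1}\le Ce^{(8N)^{1/s}}e^{-c\ell}\longrightarrow0.$$

This proves (i). Finally,

$$\|\Pi_N((b-b_0)\varphi)\|\le2\|\Pi_{2N}(b-b_0)\|\le Ce^{-2N^\beta}.$$

Together with (3.7) and Step 1, this proves (iii). ∎

### 3.3. Divergence of the value functions

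The potential in Lemma 3.2 depends on $N$. Because it vanishes near the equator, the construction can be repeated in thinner and thinner bands to obtain a single potential.

**Theorem 3.1.** *Let $\omega\subset\mathbb S^2$ be a nonempty open set whose closure misses a great circle. Let $s>2$ and $2/s<\beta<1$. There are a real $a\in G^s$ and integers $N_j\to\infty$ such that the following holds for $f(\xi,y)=a(\xi)y$, the constant initial state $1$, every $T>0$, and every continuous $\mathcal G\ge0$:*

(i) *$v(T,1)<\infty$, but $v_{N_j}(T,1)\ge\exp(N_j^\beta)$ for all large $j$;*

(ii) *$v_{N_j}^{\varepsilon_j}(T,1)\to\infty$ whenever $0\le\varepsilon_j\le\exp(-N_j^\beta)$.*

*The norm $\|a\|_{s,1}$ can be taken arbitrarily small, and $a$ can be supported in any prescribed neighborhood of the great circle. Conclusions (i) and (ii) persist if a constant is added to $a$.*

*Proof.* After a rotation, the great circle is the equator. Choose $\delta_1\le1/2$ so small that $\omega\subset\{|z|\ge\delta_1\}$ and that $\{|z|\le\delta_1\}$ lies in the prescribed neighborhood. Put $\delta_{j+1}=\delta_j/24$ and $N_0=0$, and fix $\eta\in(0,1]$.

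Apply Lemma 3.2 successively with $\delta=\delta_j$. Choose $N_j>N_{j-1}$ so large that the resulting $\varphi_j$ and $b_j$ satisfy

$$\|b_j\|_{s,1}\le2^{-j}\eta\,e^{-N_{j-1}}.$$

Write $\mu_j$ for the corresponding value of $\mu$, so that $\mu_j\le2N_j^{2\gamma}$. Set $a=\sum_jb_j$. Then $\|a\|_{s,1}\le\eta$.

For $i<j$, the function $b_i$ is supported in $\{|z|\ge\delta_j\}$, where $|\varphi_j|\le e^{-N_j^\beta}$. For $i>j$, we have $\|b_i\varphi_j\|\le2^{1-i}e^{-N_j}$. Hence $e_j=\Pi_{N_j}(\Delta+\mu_j+a)\varphi_j$ satisfies

$$\|e_j\|\le4e^{-N_j^\beta},\qquad\text{and also}\qquad\|\varphi_j\|_\omega\le4e^{-N_j^\beta}.$$

Let $u\in\mathcal U$ be arbitrary and let $y=y_{N_j}(\cdot;1,u)$. Then

$$\frac d{dt}\langle y,\varphi_j\rangle=-\mu_j\langle y,\varphi_j\rangle+\langle y,e_j\rangle+\int_\omega u\varphi_j.\tag{3.8}$$

Integrating this identity and using (2.3) and Lemma 3.2(ii), we get

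$$\exp\big(-N_j^\gamma-2TN_j^{2\gamma}\big)\le C_T\Big(\|y(T)\|+e^{-N_j^\beta}(1+\|u\|_{\mathcal U})\Big).\tag{3.9}$$

Adding a constant to $a$ shifts $\mu_j$ in (3.8) by that constant, and so only changes $C_T$.

Since $2\gamma<\beta$, inequality (3.9) shows that, for large $j$, every control satisfies

$$\|y(T)\|\ge\exp\big(-\tfrac14N_j^\beta\big)\qquad\text{or}\qquad\|u\|_{\mathcal U}\ge\exp\big(\tfrac34N_j^\beta\big).$$

This gives (ii) and the lower bound in (i). The value $v(T,1)$ is finite by Lemma A.1. ∎

**Remark 3.1.** By duality, (2.12) provides, for every $a\in G^s$, bounded controls for the linear Galerkin system with terminal error $O(e^{-cTN^{2/s}})$. Theorem 3.1(ii) shows that, for $s>2$, the exponent $2/s$ cannot in general be increased. In particular, the terminal error $e^{-c/h}$ known for finite differences of mesh size $h$ [5, 6] has no analogue $e^{-cN}$ here, even for smooth time-independent potentials.

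For zonal control regions, the two theorems give a complete criterion.

**Corollary 3.1.** *Let $\omega=\{z\in I\}\subset\mathbb S^2$, where $I$ is a nonempty finite union of relatively open intervals of $[-1,1]$. The following are equivalent:*

(i) *$v_N(T,x)\to v(T,x)$ for all $T$, $x$ and $\mathcal G$, and all $f$ satisfying **(A1)** and **(A2)**;*

(ii) *$\overline\omega$ contains the equator.*

*Proof.* If (ii) fails, Theorem 3.1 applies. If (ii) holds, then $I$ contains $(0,\delta)$ or $(-\delta,0)$ for some $\delta>0$. Every eigenfunction of $\Delta$ satisfies $|Y(-\xi)|=|Y(\xi)|$, so

$$\|Y\|_\omega^2\ge\tfrac12\|Y\|^2_{L^2(|z|<\delta)}.$$

The band $\{|z|<\delta\}$ meets every great circle. Thus **(A3)** holds by Remark 2.1, and Theorem 2.3 applies. ∎

In particular, a spherical cap guarantees convergence for all such $f$ exactly when it is at least a hemisphere.

## 4. Application to the control of energy balance climate models

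We consider a version of the controlled EBM of [8, Sect. 3] with time-independent coefficients, constant diffusivity scaled to one, and an additive control:

$$\partial_t\Theta=\Delta\Theta+Q(\xi)\,\mathfrak c(\Theta)-B(\xi)\Theta+E(\xi)+\mathbf 1_\omega u\qquad\text{on }\mathbb S^2.$$

Here $\Theta$ is the temperature, $Q$ the insolation, $\mathfrak c$ the co-albedo and $B$ the infrared feedback coefficient. The term $E$ collects the remaining forcing. We assume that $Q,B,E\in L^\infty(\mathbb S^2)$ and that $\mathfrak c$ is Lipschitz.

The target is a steady state $\overline\Theta\in H^2(\mathbb S^2)$ of the uncontrolled model, which need not be stable. It is $C^1$ by elliptic regularity. The anomaly $y=\Theta-\overline\Theta$ solves (2.1) with

$$f(\xi,y)=Q\big(\mathfrak c(\overline\Theta+y)-\mathfrak c(\overline\Theta)\big)-By,$$

and it is this equation that we truncate. We consider two sets of hypotheses.

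**(H1)** *The co-albedo is piecewise linear with finitely many corners, and $\nabla\overline\Theta\ne0$ wherever $\overline\Theta$ takes a corner value.*

**(H2)** *The functions $Q,B,E,\mathfrak c$ are real analytic, and $\mathfrak c''$ is bounded.*

**Corollary 4.1.**

(i) *Under **(H1)**, the conclusions of Theorem 2.3 hold if $\omega$ meets every great circle, or contains a latitude band bordering the equator.*

(ii) *Under **(H2)**, they hold for every nonempty open $\omega$.*

(iii) *Suppose that $\mathfrak c$ is constant and that $\overline\omega$ misses the equator. For any constant $B_0>0$, there is a smooth $B$, arbitrarily close to $B_0$, for which the Galerkin costs of removing the uniform anomaly $x\equiv1$ are unbounded in $N$ for every horizon.*

*Proof.* Assumption **(A1)** is clear. Put $a=Q\mathfrak c'(\overline\Theta)-B$.

Under **(H1)**, let $\mathfrak d(\xi)$ be the distance from $\overline\Theta(\xi)$ to the set of corners. The set $\{\mathfrak d\le t\}$ has area $O(t)$, so $\mathfrak d^{-1/2}$ is integrable. Moreover,

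$$|f(\xi,y)-ay|\le C|y|\mathbf 1_{\{\mathfrak d\le|y|\}}\le C|y|^{9/8}\mathfrak d^{-1/8}.$$

Hölder's inequality and the embedding $H^1(\mathbb S^2)\subset L^{9/2}$ give **(A2)** with $\alpha=1/8$. Assumption **(A3)** follows from Remark 2.1 or from the proof of Corollary 3.1. This proves (i).

Under **(H2)**, the bound on $\mathfrak c''$ gives **(A2)** with $\alpha=1$. Analytic elliptic regularity shows that $\overline\Theta$, and hence $a$, is analytic. Thus **(A4)** holds, which proves (ii).

For (iii), take $B=B_0-a$, where $a$ is the potential of Theorem 3.1. ∎

## 5. Concluding remarks

1. The example of Theorem 3.1 has a globally Lipschitz $F$, so the convergence theory of [8] applies to it when the controls lie in a compact set and the final state is free. The divergence is caused by the terminal constraint. The example is linear, and divergence is proved only along a sparse sequence of degrees. We make no claim that it occurs for typical potentials.

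2. At the threshold $s=2$, Theorem 2.2 gives uniform null controllability of the linear system for large times. We do not know what happens for short times.

3. Outside the zonal case, we have not classified the regions that miss a great circle while their closure meets every great circle. Those satisfying **(A3)** are covered by Theorem 2.3.

4. Seasonal insolation leads to time-dependent potentials. The proof of Theorem 2.2 applies unchanged to potentials for which $\|a(t)\|_{s,2\sigma}$ is bounded in time. The proof of Theorem 2.1 does not, and we leave open whether the geometric condition suffices for bounded time-dependent potentials.

## Appendix A. Exact controllability to trajectories

We recall a standard consequence of (2.6); see [13, 15].

**Lemma A.1.** *Assume **(A1)** and let $T>0$. For all $x,\hat x\in\mathcal H$ and $\hat u\in\mathcal U$, there is $w\in\mathcal U$ such that*

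$$y(T;x,\hat u+w)=y(T;\hat x,\hat u),\qquad\|w\|_{\mathcal U}\le C_T\|x-\hat x\|.$$

*The constant depends only on $T$, $\omega$ and $R$. In particular, $v(T,x)<\infty$.*

*Proof.* Let $\hat y=y(\cdot;\hat x,\hat u)$ and $g(\zeta)=f(\xi,\hat y+\zeta)-f(\xi,\hat y)$. For $\varepsilon>0$ and $\zeta\in L^2((0,T)\times\mathbb S^n)$, the potential

$$b_\zeta=\frac{g(\zeta)\zeta}{\zeta^2+\varepsilon^2}$$

is bounded by $R$. Minimize $\|w\|_{\mathcal U}^2+\varepsilon^{-1}\|\phi(T)\|^2$ subject to

$$\phi'=\Delta\phi+b_\zeta\phi+\mathbf 1_\omega w,\qquad\phi(0)=x-\hat x.$$

The minimizer is unique. By (2.6) and duality, the minimum is at most $C_T^2\|x-\hat x\|^2$.

The map sending $\zeta$ to the optimal state $\phi$ is continuous in $L^2$. Its range is bounded in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, uniformly in $\varepsilon$, and is therefore relatively compact in $L^2$. Schauder's theorem provides a fixed point $\phi_\varepsilon$.

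Since $|b_{\phi_\varepsilon}\phi_\varepsilon-g(\phi_\varepsilon)|\le R\varepsilon$, a subsequence converges as $\varepsilon\to0$ to a solution of $\phi'=\Delta\phi+g(\phi)+\mathbf 1_\omega w$ with $\phi(0)=x-\hat x$ and $\phi(T)=0$. The limiting control satisfies the stated bound. Taking $\hat x=0$ and $\hat u=0$ gives the last assertion. ∎
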